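\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Rank-one representation of densities]{Rank-one representation of concentrated densities by dimension-free analytic transport}
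\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A posterior density can be represented by an inexact transport map followed by a low-rank approximation in polar coordinates. We show that both parts can be kept small in high dimension if the potential $V$ is strongly convex and analytic with bounds in operator norm. A single transport map makes the densities $e^{-nV}$ radial, and hence of rank one, for all $n$ at once. It extends holomorphically to a neighbourhood whose width is independent of the dimension $d$. This is a global and dimension-free form of Vey's isochore Morse lemma. The proof rests on a maximum principle on the complexified level sets of $V$. As a consequence, polynomial transports converge geometrically in the degree at a dimension-free rate. So does a resummed Laplace expansion, which gives the evidence and the moments from derivatives at the mode with $d^{O(\log(d/\epsilon))}$ operations. Both results cover the regime in which $d$ is proportional to $n$.
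\end{abstract}
\maketitle

\section{Overview}

We study densities proportional to $e^{-nV}$ on $\R^d$ when both $d$ and $n$ are large. Bayesian posteriors have this form, with $n$ the number of observations or the inverse noise variance. Eigel, Gruhlke and Marschall~\cite{EGM} proposed to represent them in two stages. An inexact transport pulls the density back to a \emph{perturbed prior}, which is then approximated by tensor trains on spherical layers in polar coordinates. Their error bound contains approximation errors whose dependence on $d$ and $n$ is left open, and they close by asking which coordinates lead to low rank. An exact transport to a Gaussian always gives rank one. What matters for the method is whether a transport \emph{of low complexity} can make the rank small.

Several results bear on this question. Rohrbach, Dolgov, Grasedyck and Scheichl~\cite{RDGS} bound the ranks of Gaussian densities. Zech and Marzouk~\cite{ZM} approximate triangular transports between analytic densities with $N$ parameters at the rate $\exp(-\beta N^{1/d})$. The dimension-free estimates in~\cite{Caf,KM,FMS} concern Lipschitz constants, which do not give fast polynomial convergence. The strongest result known to us for concentrated densities is due to A.~Katsevich and A.~Katsevich~\cite{KK}. For each fixed $L$ they construct a polynomial transport and an expansion of the log-evidence, both with error $O(d^{L+1}/n^L)$. This covers $d\le n^{1-\delta}$, but not $d$ proportional to $n$.

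We prove that polar coordinates and rank one suffice for a whole class of non-Gaussian potentials. Let $V$ be strongly convex on a sublevel set $K$, with a holomorphic extension of bounded Hessian near $K$, and let one number $\kappa$ express these bounds. We construct a diffeomorphism $T$ from the unit ball onto $K$ and a univariate function $\psi$ such that
\[
V(T(x))=\tfrac12|x|^2,\qquad \det DT(x)=\exp\big(d\,\psi(|x|^2)\big).
\]
Both extend holomorphically, with a width and a bound that depend \emph{on $\kappa$ alone} (Theorem~\ref{thm:main}). There is no smallness condition on $\kappa$, and $T$ does not depend on $n$. This has two consequences.
\begin{itemize}
\item A polynomial transport of degree $p$ and a radial reference density reach the Kullback--Leibler error $Cne^{-cp}$, up to an exponentially small truncation error. For $n\gg d$ the bound improves to $d\,(C(d+p)/n)^p$ (Theorem~\ref{thm:conv}).
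\item After an explicit resummation, the first $p$ terms of the Laplace expansion give the log-evidence and the moments with error $Cde^{-cp}$, uniformly in $n$ (Theorem~\ref{thm:resum}).
\end{itemize}
For globally convex potentials this applies at every fixed ratio $d/n$. Without convexity it applies near the mode once $n\ge Cd$.

For fixed $d$ and in an unspecified neighbourhood of the minimum, the normal form is the isochore Morse lemma of Vey~\cite{Vey}, whose smooth version is due to Colin de Verdi\`ere and Vey~\cite{CV}. What is new here is analyticity on the whole sublevel set with constants independent of $d$. We use Moser's deformation method~\cite{Moser}, which leads to a Poisson equation on each level set. The key step is a maximum principle on the Grauert tube~\cite{GS,LS} of that level set. The right-hand side has size $d$, but $d-2$ positive sectional curvatures compensate for it. This is a complex counterpart of the Bochner argument behind the Bakry--\'Emery theory~\cite{BGL}. A Newton iteration of the kind used in KAM theory then gives analyticity in the radial variable. The final summation step is the conformal mapping device of Barvinok~\cite{Bar}. His recent results for Gaussian integrals~\cite{Bar26} need no smoothness, but require a sum of terms with sparse dependencies.

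Our hypotheses are stronger than those of~\cite{KK}, where finitely many derivatives suffice. Moreover, the constants depend badly on $\kappa$, and $\kappa$ may grow with $d$ in ill-posed problems.

\bigskip
Section~\ref{sec:rep} fixes the setting and straightens the level sets. Section~\ref{sec:layer} transports the individual layers, and Section~\ref{sec:rank} joins them into one analytic map. Error estimates follow in Section~\ref{sec:err} and a sampling-free algorithm in Section~\ref{sec:alg}. Section~\ref{sec:app} treats Bayesian inversion and the limits of the results.

\section{Density representation}\label{sec:rep}

Throughout, $d\ge3$. On $\C^d$ we use the bilinear product $z\cdot w=\sum z_jw_j$ and the Euclidean norm $|z|$. Matrices and derivatives carry operator norms. The open complex $\sigma$-neighbourhood of a set $\mathcal A$ is $\N_\sigma(\mathcal A)$. We write $B$ for the closed unit ball of $\R^d$, $\Sp$ for its boundary, and
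\[
\Q_\sigma=\{\omega\in\C^d:\ \omega\cdot\omega=1,\ |\im\omega|<\sigma\}.
\]
A holomorphic identity valid on $\Sp$ persists on the connected manifold $\Q_\sigma$. A holomorphic map is called \emph{real} if it is real at real points.

\subsection{Concentrated densities}

\begin{assumption}\label{ass}
Let $\kappa\ge1$ and let $K\subset\R^d$ be a convex body with $0$ in its interior. The functions $V,U$ are real and holomorphic on $\N_{1/\kappa}(K)$, and
\begin{gather*}
V(0)=U(0)=0,\quad \nabla V(0)=0,\quad D^2V(0)=I,\quad V=\tfrac12\ \text{on }\partial K,\\
D^2V\succeq\kappa^{-1}I\ \text{on }K,\qquad \|D^2V\|\le\kappa\ \text{ and }\ |U|\le\varepsilon_*\ \text{on }\N_{1/\kappa}(K).
\end{gather*}
Here $\varepsilon_*\in(0,\frac1{10}]$ depends only on $\kappa$ and is fixed in the proof of Theorem~\ref{thm:main}.
\end{assumption}

From now on $c,C>0$ and the constants in $O(\cdot)$ depend only on $\kappa$ and may change from line to line. Note that $K\subset\kappa^{1/2}B$ and $c\le|\nabla V|\le C$ on $\partial K$. The target measure $\pi_n$ has the density
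\[
f_n=Z_n^{-1}e^{-nV-dU}\quad\text{on }K,\qquad n\ge0.
\]
The normalization at $0$ is achieved by the affine transport of the Laplace approximation. The factor $e^{-dU}$ allows for a prior that does not scale with $n$.

\begin{lemma}[\textbf{truncation error}]\label{lem:tail}
For $t>0$ we have $\pi_n(V>t)\le e^{d-nt/2}$. The same bound holds for the measure proportional to $e^{-nV}$ on $\R^d$ if $V$ is convex on $\R^d$.
\end{lemma}
\begin{proof}
Since $V(y/2)\le V(y)/2$,
\[
\int_{V>t}e^{-nV}\le e^{-nt/2}\int e^{-nV(y/2)}\dd y\le 2^de^{-nt/2}\int e^{-nV}.
\]
The weight $e^{-dU}$ costs a factor of at most $e^{d/5}$.
\end{proof}

The perturbed prior of a transport $\tilde T$ is $(f_n\circ\tilde T)\,|\det D\tilde T|$. If it is radial, then in polar coordinates all its tensor train ranks equal one and its angular components are constant.

\subsection{Transport maps}

\begin{definition}[\textbf{uniform analyticity}]
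A map from a compact set $\mathcal A$ of real points to a real normed space is \emph{uniformly analytic} if it has a real holomorphic extension to $\N_c(\mathcal A)$ that is bounded by $C$.
\end{definition}

We use three elementary rules.
\begin{enumerate}
\item[(R1)] By Cauchy's inequality on complex lines, derivatives, products and compositions of uniformly analytic maps are uniformly analytic. So is the inverse of such a matrix function, if it is bounded by $C$ on $\mathcal A$.
\item[(R2)] Let the fields $X_t$, $t\in[0,1]$, be uniformly analytic on $\mathcal A_t$ and continuous in $t$. Suppose their flow $\phi_t$ maps $\mathcal A_0$ into $\mathcal A_t$. By Gronwall's lemma, $\phi_t$ is uniformly analytic, and $|\partial_t\phi_t|+\|(D\phi_t)^{-1}\|\le C$ on $\N_c(\mathcal A_0)$.
\item[(R3)] We have $|\tr A|\le d\|A\|$. Hence $d^{-1}\dv X$ is uniformly analytic if $X$ is, and $|d^{-1}\tr\log(I+A)|\le2\|A\|$ for $\|A\|\le\frac12$.
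\end{enumerate}

For $t\in(0,1]$ put $V_t(z)=t^{-2}V(tz)$ and $K_t=\{x\in t^{-1}K:V_t(x)\le\frac12\}$, and let $V_0=\frac12z\cdot z$ and $K_0=B$. Each pair $(V_t,K_t)$ satisfies the conditions on $(V,K)$ with the same $\kappa$. The next lemma is the usual deformation proof of the Morse lemma.

\begin{lemma}[\textbf{Morse coordinates}]\label{lem:morse}
There are fields $X_t$, uniformly analytic on $K_t$, whose flow $S_t$ maps $B$ diffeomorphically onto $K_t$ and satisfies $V_t\circ S_t=\frac12z\cdot z$. With $S=S_1$ we have $S_t(z)=t^{-1}S(tz)$ and $DS(0)=I$.
\end{lemma}
\begin{proof}
Write $V(z)=\frac12z\cdot H_1(z)z$ and $\nabla V(z)=H_2(z)z$ with
\[
H_1(z)=2\int_0^1(1-s)D^2V(sz)\,\dd s,\qquad H_2(z)=\int_0^1D^2V(sz)\,\dd s.
\]
As $H_2\succeq\kappa^{-1}I$ on $K$, the field $X_t(z)=-\frac12H_2(tz)^{-1}(DH_1(tz)[z])z$ is uniformly analytic on $K_t$. It satisfies $\partial_tV_t+X_t\cdot\nabla V_t=0$. Thus $V_t$ is conserved along the flow, which carries $K_0$ onto $K_t$. Since $X_t(z)=t^{-2}X_1(tz)$, the curves $t\mapsto S_t(rz)$ and $t\mapsto rS_{rt}(z)$ solve the same initial value problem. This gives the scaling identity. Finally, $X_t(z)=O(|z|^2)$ gives $DS(0)=I$.
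\end{proof}

\section{Layer based transport}\label{sec:layer}

The map $S$ straightens the level sets of $V$, but $\log\det DS$ may oscillate by an amount of order $d$ on each sphere. In this section we remove the oscillation one sphere at a time.

\subsection{Complexified layers}

Let $\Sigma=\partial K$ and $\M=\{z\in\N_c(\Sigma):V(z)=\frac12\}$. The field $N=\nabla V/(\nabla V\cdot\nabla V)$ is uniformly analytic on $\Sigma$. Denote by $\gamma_{x,v}$ the solution of
\begin{equation}\label{eq:geo}
\ddot\gamma=-D^2V(\gamma)[\dot\gamma,\dot\gamma]\,N(\gamma),\qquad\gamma(0)=x,\quad\dot\gamma(0)=v.
\end{equation}
It exists for $x\in\N_c(\Sigma)$, complex $v$ and complex times with $|tv|\le c$, and $V\circ\gamma$ is affine in $t$. For $(x,v)$ in the tangent bundle $T\Sigma$ it is a geodesic of $\Sigma$. Put $G(x,v)=\gamma_{x,v}(i)$.

\begin{lemma}[\textbf{tube coordinates}]\label{lem:tube}
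Every $z\in\N_c(\Sigma)$ equals $G(x,v)$ for a unique real pair $(x,v)$ near $\Sigma\times\{0\}$, and $z\in\M$ if and only if $(x,v)\in T\Sigma$. The function $\varrho(z)=\frac12|v|^2$ is real analytic, and for real $a,b$
\begin{equation}\label{eq:rho}
\varrho(a+ib)=\tfrac12|b|^2+\mathcal R(a,b),\qquad\|D_a^jD_b^k\mathcal R\|\le C|b|^{4-k}\quad(j+k\le2).
\end{equation}
\end{lemma}
\begin{proof}
For real arguments $\overline{G(x,v)}=G(x,-v)$. Hence $(\re G,\im G)$ has the holomorphic extension
\[
\Big(\frac{G(x,v)+G(x,-v)}2,\frac{G(x,v)-G(x,-v)}{2i}\Big)=\big(x+O(|v|^2),\,v+O(|v|^3)\big).
\]
Its derivative is $I+O(|v|)$. By the contraction principle it has an inverse $(a,b)\mapsto(x,v)$ that is uniformly analytic on $\Sigma\times\{0\}$, with $v=b+O(|b|^3)$. Thus $\mathcal R=O(|b|^4)$ also for complex $(a,b)$, and Cauchy's inequality gives \eqref{eq:rho}. The statement on $\M$ follows from $V(G(x,v))=V(x)+i\,\nabla V(x)\cdot v$.
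\end{proof}

For small $\tau$ the Grauert tube $\M_\tau=\{z\in\M:\varrho(z)<\tau^2/2\}$ is connected and relatively compact, has a smooth boundary, and contains $\M\cap\N_{\tau/2}(\Sigma)$. Each boundary point is $\gamma(i\tau)$ for a unit speed geodesic $\gamma$ of $\Sigma$. This geodesic is holomorphic on a strip, where
\begin{equation}\label{eq:strip}
\varrho(\gamma(s+it))=t^2/2.
\end{equation}

\begin{lemma}[\textbf{complex curvature}]\label{lem:curv}
Let $0<\tau\le c$ and $z=\gamma(i\tau)\in\partial\M_\tau$. There is a complex basis $w_1,\dots,w_{d-1}$ of $T_z\M$ with $w_j\cdot w_k=\delta_{jk}$ such that
\begin{gather}
\dd\varrho(w)=\tau\im(w_1\cdot w)\qquad(w\in T_z\M),\label{eq:gauss}\\
\sum_{j=1}^{d-1}\partial_s^2\,\varrho(\gamma_{z,w_j}(s))\big|_{s=0}\le-c\,(d-2)\,\tau^2,\label{eq:ric}
\end{gather}
where $s$ is real. In particular $\dd\varrho(w_j)=0$ for every $j$.
\end{lemma}
\begin{proof}
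Let $x=\gamma(0)$ and complete $e_1=\dot\gamma(0)$ to an orthonormal basis $(e_j)$ of $T_x\Sigma$. Transport it along $\gamma$ by $\dot w=-D^2V(\gamma)[\dot\gamma,w]N(\gamma)$, and let $w_j$ be the value at time $i\tau$. Tangency and orthonormality hold for real times and hence for complex ones. Also $w_1=\dot\gamma(i\tau)$.

Write $w\in T_z\M$ as $\partial_sG(x_s,v_s)|_{s=0}$ for a real curve in $T\Sigma$ through $(x,\tau e_1)$, and put $\Gamma(s,t)=\gamma_{x_s,v_s}(t)$. As $\partial_t^2\Gamma$ is normal to $\M$, we have at $s=0$
\[
\partial_t(\partial_s\Gamma\cdot\partial_t\Gamma)=\tfrac12\partial_s(\partial_t\Gamma\cdot\partial_t\Gamma)=\tfrac12\partial_s|v_s|^2=\dd\varrho(w).
\]
The product $\partial_s\Gamma\cdot\partial_t\Gamma$ is real at $t=0$ and equals $\tau w\cdot w_1$ at $t=i$. This proves \eqref{eq:gauss}.

The term $j=1$ in \eqref{eq:ric} vanishes by \eqref{eq:strip}. For $j\ge2$ put $h_{jk}=D^2V(x)[e_j,e_k]$ and $b=\im z$. Then
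\begin{gather*}
z=x+i\tau e_1+O(\tau^2),\qquad b=\tau e_1+O(\tau^3),\\
w_j=e_j-i\tau h_{1j}N(x)+O(\tau^2),\qquad b\cdot\nabla V(z)=i\tau^2h_{11}+O(\tau^3).
\end{gather*}
By \eqref{eq:geo} and \eqref{eq:rho}, the $j$th term equals
\begin{align*}
&|\im w_j|^2-\im\big(D^2V(z)[w_j,w_j]\;b\cdot N(z)\big)+O(\tau^3)\\
&\qquad=-\tau^2\,\frac{h_{11}h_{jj}-h_{1j}^2}{|\nabla V(x)|^2}+O(\tau^3).
\end{align*}
The fraction is a sectional curvature of $\Sigma$. It is at least $c$ because its numerator is at least $\kappa^{-2}$.
\end{proof}

\subsection{The Poisson equation on a layer}

The Laplace--Beltrami operator of $\Sigma$ extends to a holomorphic operator on $\M$, namely
\begin{equation}\label{eq:lap}
\Delta u(z)=\sum_{j=1}^{d-1}\partial_s^2\,u(\gamma_{z,w_j}(s))\big|_{s=0}
\end{equation}
for any basis of $T_z\M$ with $w_j\cdot w_k=\delta_{jk}$.

We need Zerner's theorem~\cite[Theorem 9.4.7]{Hor}. Let $u$ be holomorphic in a domain with $C^1$ boundary and solve a linear differential equation whose coefficients and right-hand side are holomorphic near a boundary point $z$. If the principal symbol does not vanish at $\partial\varrho(z)$, where $\varrho$ is a defining function of the domain, then $u$ extends holomorphically near $z$. See~\cite{Zel} for this approach to continuation on Grauert tubes.

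\begin{proposition}[\textbf{dimension-free analyticity}]\label{prop:poisson}
Let $g\colon\Sigma\to\R$ be uniformly analytic with mean zero, and let $u$ be a real-valued solution of $\Delta u=d\,g$ on $\Sigma$. Then the tangential gradient $\nabla_\Sigma u$ is uniformly analytic.
\end{proposition}
\begin{proof}
Choose $\tau_0=c$ such that Lemma~\ref{lem:curv} applies for $\tau\le\tau_0$ and $g$ is holomorphic with $|g|\le C$ on $\M_{\tau_0}$. By elliptic regularity, $u$ extends holomorphically to some $\M_\tau$. By \eqref{eq:gauss}, $\partial\varrho$ is a nonzero multiple of $w\mapsto w_1\cdot w$. Since $w_1\cdot w_1=1$, every $\partial\M_\tau$ is noncharacteristic. Zerner's theorem and compactness of $\partial\M_\tau$ therefore extend $u$ to $\M_{\tau_0}$.

Fix $\tau<\tau_0$. The pluriharmonic function $\phi=\im u$ attains its maximum $m\ge0$ over $\overline{\M_\tau}$ at a boundary point $z=\gamma(i\tau)$. There $\dd\phi=\Lambda\,\dd\varrho$ for some real $\Lambda$. The function $\phi\circ\gamma$ is bounded and harmonic on the strip $0\le\im\zeta\le\tau$, and it vanishes on the real axis. Hence $\phi(\gamma(it))\le mt/\tau$, with equality at $t=\tau$. Differentiating at $t=\tau$ and using \eqref{eq:strip} gives
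\[
\Lambda\tau^2\ge m.
\]
The function $\phi-\Lambda\varrho$ has a critical point at $z$, and its restriction to $\partial\M_\tau$ is maximal there. So its Hessian is nonpositive on $\ker\dd\varrho$, which contains every $w_j$. By \eqref{eq:lap} and \eqref{eq:ric},
\[
d\im g(z)=\sum_j\partial_s^2\phi(\gamma_{z,w_j}(s))\big|_{s=0}\le-c(d-2)\Lambda\tau^2\le-c(d-2)m.
\]
Thus $m\le C$. The same argument for $-u$ shows that $|\im u|\le C$ on $\M_{\tau_0}$.

Let $\Pi(z)$ be the point reached from $z$ along the flow of $N$ in the complex time $\frac12-V(z)$. The map $\Pi$ is uniformly analytic on $\Sigma$ and takes values in $\M$. On $\Sigma$ it is the identity, and $D\Pi$ is the tangential projection. Therefore $u\circ\Pi$ is holomorphic on $\N_c(\Sigma)$ with bounded imaginary part, and $\nabla(u\circ\Pi)=\nabla_\Sigma u$ on $\Sigma$. The Borel--Carath\'eodory inequality on complex lines bounds $\nabla(u\circ\Pi)$ on $\N_{c/2}(\Sigma)$.
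\end{proof}

\subsection{Transport of the layers}

A map $F$ given on $\Q_\sigma$ is always extended homogeneously, as $\sqrt{z\cdot z}\,F(z/\sqrt{z\cdot z})$.

\begin{proposition}\label{prop:layer}
There are uniformly analytic diffeomorphisms $F_\rho$ of $\Sp$, $\rho\in[0,1]$, with $F_0=\id$ and $|\partial_\rho F_\rho|+\|(DF_\rho)^{-1}\|\le C$ on $\N_c(\Sp)$, such that
\begin{equation}\label{eq:layer}
\det D(S_\rho\circ F_\rho)=e^{d\,a(\rho)}\quad\text{on }\Q_c
\end{equation}
for a real function $a$ with $a(0)=0$ and $|a'|\le C$.
\end{proposition}
\begin{proof}
On $\Sigma_\rho=\partial K_\rho$ let $\mu_\rho$ be the surface measure divided by $|\nabla V_\rho|$. By the coarea formula, $S_\rho$ pulls it back to $J_\rho\,\dd\omega$ on $\Sp$, where $J_\rho=\det DS_\rho$. Moreover $\partial_\rho\log J_\rho=(\dv X_\rho)\circ S_\rho$.

Define $a'(\rho)$ as the $\mu_\rho$-average of $d^{-1}\dv X_\rho$. The function
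\[
g_\rho=\big(a'(\rho)-d^{-1}\dv X_\rho\big)/|\nabla V_\rho|
\]
has mean zero on $\Sigma_\rho$ and is uniformly analytic by (R3). Solve $\Delta u_\rho=d\,g_\rho$ on $\Sigma_\rho$. The field $|\nabla V_\rho|\nabla_{\Sigma_\rho}u_\rho$ has divergence $d\,a'(\rho)-\dv X_\rho$ with respect to $\mu_\rho$.

Its pull-back $Y_\rho$ under $S_\rho$ is tangent to $\Sp$, and is uniformly analytic by Proposition~\ref{prop:poisson}. By elliptic theory it depends smoothly on $\rho$ on $\Sp$. By Montel's theorem its homogeneous holomorphic extension is continuous in $\rho$. Its flow $F_\rho$ has the stated bounds by (R2), and
\[
\partial_\rho\,F_\rho^*(J_\rho\,\dd\omega)=d\,a'(\rho)\,F_\rho^*(J_\rho\,\dd\omega).
\]
On $\Sp$ the spherical Jacobian of $F_\rho$ equals $\det DF_\rho$. This gives \eqref{eq:layer} on $\Sp$, and hence on $\Q_c$.
\end{proof}

\section{Rank-one representation}\label{sec:rank}

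The map $\rho\omega\mapsto S(\rho F_\rho(\omega))$ has a radial Jacobian, but so far we only control one derivative in $\rho$. We first replace it by an inexact analytic transport and then correct the error.

\subsection{Polynomial approximation}

\begin{lemma}[\textbf{summation}, cf.~{\cite[Section 2.2]{Bar}}]\label{lem:sum}
Let $F$ be uniformly analytic on $B$, with homogeneous Taylor terms $F_k$ at $0$. There are real weights $\beta_{p,k}$, depending only on $p$, $k$ and the width of analyticity, such that
\[
\mathsf S_pF=\sum_{k=0}^p\beta_{p,k}F_k\qquad\text{satisfies}\qquad\|F-\mathsf S_pF\|\le Ce^{-cp}\ \text{ on }\N_c(B).
\]
The same holds with $[0,1]$ in place of $B$.
\end{lemma}
\begin{proof}
Let $F$ be holomorphic and bounded on $\N_{3\sigma}(B)$, with $\sigma\le1$. Put
\[
\lambda(\zeta)=-\tfrac\sigma2\log(1-b\zeta),\qquad b=1-e^{-1-2/\sigma},\qquad\theta=(1-e^{-2/\sigma})/b<1.
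\]
Then $\lambda$ maps the unit disc into $\N_\sigma([0,1])$, with $\lambda(0)=0$ and $\lambda(\theta)=1$. For $z\in\N_\sigma(B)$ the function $\zeta\mapsto F(\lambda(\zeta)z)$ is holomorphic and bounded on the disc. Its Taylor polynomial of degree $p$, evaluated at $\theta$, differs from $F(z)$ by at most $C\theta^{p+1}/(1-\theta)$. This value is $\mathsf S_pF(z)$ if $\beta_{p,k}$ is the Taylor polynomial of degree $p$ of $\lambda^k$, evaluated at $\theta$.
\end{proof}

\begin{lemma}[\textbf{extension}]\label{lem:ext}
If $A$ is uniformly analytic on $\Sp$, then it agrees on $\Q_c$ with a map $\tilde A$ that is uniformly analytic on $B$ and takes values in the same space.
\end{lemma}
\begin{proof}
We use Weierstrass division. For $z=(z_1,z')$ and $w^2=1-z'\cdot z'$ put
\[
\tilde A(z)=\frac{A(w,z')+A(-w,z')}2+z_1\frac{A(w,z')-A(-w,z')}{2w}.
\]
If $z\in\N_\sigma(B)$, both points $(\pm w,z')$ lie within $3\sqrt\sigma$ of $\Sp$. The expression is even in $w$, so it is real and holomorphic in $z$ for $\sigma\le c$. The difference quotient is bounded directly if $|w|\ge c$, and by the bound on $DA$ otherwise. If $z\cdot z=1$, then $z_1=\pm w$ and $\tilde A(z)=A(z)$.
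\end{proof}

In the next lemma it is essential that $\sigma_0$ does not depend on $\eta$. Constants $C_\eta$ depend only on $\eta$ and $\kappa$.

\begin{lemma}[\textbf{joining the layers}]\label{lem:join}
There is $\sigma_0=c$ with the following property. For each $\eta>0$ there is a real entire map $\Theta$ with $\Theta(z)\cdot\Theta(z)=z\cdot z$, $D\Theta(0)=I$ and $|\Theta(z)|\le C_\eta$ for $|z|\le3$, such that
\[
|\rho^{-1}\Theta(\rho\omega)-F_\rho(\omega)|\le\eta\qquad(0<\rho\le1,\ \omega\in\Q_{\sigma_0}).
\]
\end{lemma}
\begin{proof}
Let $L$ be large. For $\ell=1,\dots,L$ put $v=F_{(\ell-1)/L}(\omega)$, $w=F_{\ell/L}(\omega)$ and
\[
A_\ell(\omega)=\vartheta(v\cdot w)\,(wv^T-vw^T),\qquad\vartheta(\cos\theta)=\theta/\sin\theta.
\]
The function $\vartheta$ is holomorphic near $1$. Thus $A_\ell$ is antisymmetric and holomorphic on $\N_c(\Sp)$, with $\|A_\ell\|\le C/L$ and with $c$ independent of $L$. On $\Sp$, and hence on $\Q_c$, we have $e^{A_\ell}v=w$.

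Let $\chi_\ell$ be $0$ for $\rho\le(\ell-1)/L$, $1$ for $\rho\ge\ell/L$, and linear in between. Then
\begin{equation}\label{eq:prod}
e^{\chi_L(\rho)A_L(\omega)}\cdots e^{\chi_1(\rho)A_1(\omega)}\omega=F_\rho(\omega)+O(1/L).
\end{equation}
By Lemmas~\ref{lem:ext} and~\ref{lem:sum}, $A_\ell$ is within $\frac12L^{-2}$ of a sum $\sum_{k\le p}A_{\ell,k}$ on a fixed set $\Q_{\sigma_0}$. The $A_{\ell,k}$ are real antisymmetric matrix polynomials, homogeneous of degree $k$. Both $p$ and their bounds on $|z|\le3$ depend only on $L$ and $\kappa$.

Since $\chi_\ell(0)=0$, the Stone--Weierstrass theorem gives real polynomials $q_{\ell,k}$ for which $\rho^{k+2}q_{\ell,k}(\rho^2)$ is as close to $\chi_\ell$ on $[0,1]$ as we wish. We can thus choose them, depending only on $L$ and $\kappa$, such that
\[
W_\ell(z)=\sum_{k\le p}(z\cdot z)\,q_{\ell,k}(z\cdot z)\,A_{\ell,k}(z)
\]
satisfies $\|W_\ell(\rho\omega)-\chi_\ell(\rho)A_\ell(\omega)\|\le L^{-2}$. Put $\Theta(z)=e^{W_L(z)}\cdots e^{W_1(z)}z$. It preserves $z\cdot z$ because each $W_\ell$ is antisymmetric, and $D\Theta(0)=I$ because $W_\ell(0)=0$. All exponents in \eqref{eq:prod} have norm $O(1/L)$, so replacing them by $W_\ell(\rho\omega)$ changes the product by $O(1/L)$. Take $L\ge C/\eta$.
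\end{proof}

\subsection{Correction of an inexact transport}

For $r,\varepsilon,\sigma\in(0,1]$ let $R(z)=\max\{|z\cdot z|^{1/2},r\}$ and
\[
\Omega_\sigma=\{z\in\C^d:\ z\cdot z\in\N_\varepsilon([0,1]),\ |\im z|<\sigma R(z)\}.
\]
This set is invariant under real rotations and contains $\N_{\min\{\varepsilon/3,\sigma r\}}(B)$. On it, $|z|^2=\re(z\cdot z)+2|\im z|^2\le3R(z)^2$. Write $\langle h\rangle(z)$ for the average of $h(Oz)$ over $O\in SO(d)$. The smallness condition below involves none of $d$, $r$ and $\varepsilon$.

\begin{lemma}[\textbf{Newton correction}]\label{lem:newton}
Let $h$ be real and holomorphic on $\Omega_\sigma$, with $|h-\langle h\rangle|\le10^{-6}\sigma^2$. Then there are real holomorphic maps $\Psi\colon\Omega_{\sigma/2}\to\Omega_\sigma$ and $\Psi'\colon\Omega_{\sigma/4}\to\Omega_{\sigma/2}$ that preserve $z\cdot z$ and are inverse to each other on $B$, such that
\[
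e^{d\,h\circ\Psi}\det D\Psi=e^{d\,h_\infty}\quad\text{on }\Omega_{\sigma/2}.
\]
Here $h_\infty$ is real, holomorphic and rotation invariant, with $|h_\infty-h|\le1$.
\end{lemma}
\begin{proof}
Let $L_{ij}=z_j\partial_i-z_i\partial_j$, and let $\mathsf Lu$ be the antisymmetric matrix $(L_{ij}u)$. For antisymmetric $A$ put $|A|_F^2=\sum_{i<j}|A_{ij}|^2$. Then $\|A\|\le\sqrt2|A|_F$ and
\begin{equation}\label{eq:L}
\nabla u\cdot Az=\sum_{i<j}A_{ij}L_{ij}u.
\end{equation}

\emph{The linear equation.} Suppose that $g=h-\langle h\rangle$ satisfies $|g|\le\epsilon$ on $\Omega_s$, and let $\delta<s/2$. For $|A|_F=1$ and complex $|t|\le\delta/10$, the map $e^{tA}$ preserves $z\cdot z$ and sends $\Omega_{s-\delta}$ into $\Omega_s$. By \eqref{eq:L} and Cauchy's inequality, $|\mathsf Lg|_F\le10\epsilon/\delta$ on $\Omega_{s-\delta}$.

Give $SO(d)$ the bi-invariant metric defined by $|\cdot|_F$. Its Ricci curvature is $(d-2)/2$. With the integrable Green function $\mathcal G$ of its Laplacian, put
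\[
u(z)=d\int_{SO(d)}\mathcal G(O)\,g(Oz)\,\dd O.
\]
This function is real and holomorphic. For fixed $z$, the functions $u_z(O)=u(Oz)$ and $g_z(O)=g(Oz)$ satisfy $\Delta u_z=-d\,g_z$. Equivalently, $\sum_{i<j}L_{ij}^2u=-d\,g$. At a maximum of $|\nabla u_z|^2$, Bochner's formula for the real and imaginary parts gives
\[
0\ge-d\,|\nabla u_z|\,|\nabla g_z|+\tfrac{d-2}2|\nabla u_z|^2.
\]
Since $|\nabla u_z(O)|=|\mathsf Lu(Oz)|_F$ and $2d/(d-2)\le6$, we obtain $|\mathsf Lu|_F\le60\epsilon/\delta$ on $\Omega_{s-\delta}$.

\emph{One step.} On $\Omega_{s-\delta}$ the field $X=(\mathsf Lu)z$ satisfies
\[
z\cdot X=0,\qquad\dv X=\sum_{i<j}L_{ij}^2u=-d\,g,\qquad|X|\le150\,R\,\epsilon/\delta.
\]
If $\epsilon\le10^{-4}\delta^2$, its flow $\phi_t$ maps $\Omega_{s-2\delta}$ into $\Omega_{s-\delta}$ for $|t|\le1$. By \eqref{eq:L} it preserves $\langle h\rangle$. Hence $e^{d\,h\circ\phi_1}\det D\phi_1=e^{d\,h_+}$ with
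\[
h_+=\langle h\rangle+g\circ\phi_1-\int_0^1g\circ\phi_t\,\dd t.
\]
Again by \eqref{eq:L}, $|X\cdot\nabla g|\le600\epsilon^2/\delta^2$. On $\Omega_{s-2\delta}$ this yields
\[
|h_+-\langle h_+\rangle|\le1200\,\epsilon^2/\delta^2,\qquad|h_+-h|\le2\epsilon.
\]

\emph{Iteration.} Start with $s=\sigma$ and use $\delta_k=2^{-k-3}\sigma$ for $k\ge0$, so that $\sum2\delta_k=\sigma/2$. The ratios $\theta_k=\epsilon_k/\delta_k^2$ satisfy $\theta_0\le10^{-4}$ and $\theta_{k+1}\le4800\,\theta_k^2$. Every step is therefore admissible, and $h_k$ converges uniformly on $\Omega_{\sigma/2}$ to a function $h_\infty$ as claimed. The displacements of all the flows add up to less than $\sigma R/200$. So the compositions $\phi^{(0)}_1\circ\dots\circ\phi^{(k)}_1$ are uniformly bounded on $\Omega_{\sigma/2}$, and their inverses are defined and uniformly bounded on $\Omega_{\sigma/4}$. By Montel's theorem both converge along a subsequence. The limits are $\Psi$ and $\Psi'$.
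\end{proof}

\subsection{The radial normal form}

\begin{theorem}[\textbf{rank-one representation}]\label{thm:main}
For every $\kappa\ge1$ there are $\varepsilon_*,c,C>0$, independent of $d$, such that the following holds under Assumption~\ref{ass}. There are real holomorphic maps $T$ on $\N_c(B)$ and $\psi$ on $\N_c([0,1])$, both bounded by $C$, with these properties.
\begin{enumerate}
\item[(i)] $T$ maps $B$ diffeomorphically onto $K$, and $\|DT\|+\|(DT)^{-1}\|\le C$ on $B$.
\item[(ii)] For $x\in B$,
\[
V(T(x))=\tfrac12|x|^2,\qquad e^{-dU(T(x))}\det DT(x)=e^{d\,\psi(|x|^2)}.
\]
\end{enumerate}
In particular, for every $n\ge0$ the perturbed prior of $T$ is the radial function
\[
Z_n^{-1}\exp\big(-\tfrac n2|x|^2+d\,\psi(|x|^2)\big),
\]
which has rank one in polar coordinates.
\end{theorem}
\begin{proof}
We fix small constants in the order $\sigma_0,\eta,r$, and then $\varepsilon$ and $\varepsilon_*$. Take $\Theta$ from Lemma~\ref{lem:join}, and put
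\[
T^0=S\circ\Theta,\qquad\mathcal C=\{\rho\omega:0\le\rho\le1,\ \omega\in\Q_{\sigma_0/2}\}.
\]
We have $\Theta(\mathcal C)\subset\N_{C\sigma_0+\eta}(B)$. So for small $\sigma_0,\eta,r$, the map $T^0$ is holomorphic on $\N_{2r}(\mathcal C)$ with values in $\N_{1/\kappa}(K)$, and its first two derivatives are bounded by $C_\eta$. It satisfies $V\circ T^0=\frac12z\cdot z$.

\emph{The Jacobian on $\mathcal C$.} Let $\Theta_\rho$ be the homogeneous extension of $\omega\mapsto\rho^{-1}\Theta(\rho\omega)$, with $\Theta_0=\id$. Fix $\omega\in\Q_{\sigma_0/2}$ and put
\[
P_1=D(S_\rho\circ F_\rho)(\omega),\qquad P_2=D(S_\rho\circ\Theta_\rho)(\omega),\qquad P_3=DT^0(\rho\omega).
\]
Cauchy's inequality gives $P_1^{-1}P_2=I+O(\eta)$.

The maps $S_\rho\circ\Theta_\rho$ and $\rho^{-1}T^0(\rho\,\cdot)$ agree on $\Q_{\sigma_0}$, and both pull $V_\rho$ back to $\frac12z\cdot z$. The first fact shows that $P_2^{-1}P_3=I+\xi\omega^T$ for some $|\xi|\le C_\eta$. The second shows that $\omega\cdot\xi=0$. This matrix thus has determinant $1$ and inverse $I-\xi\omega^T$. Hence $\|P_3^{-1}\|\le C_\eta$ and, by \eqref{eq:layer},
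\begin{equation}\label{eq:jac}
\det DT^0(\rho\omega)=\exp\big(d\,a(\rho)+\tr\log(P_1^{-1}P_2)\big).
\end{equation}
The exponent is continuous in $\rho$ and vanishes at $\rho=0$.

\emph{The Jacobian near $\mathcal C$.} For small $r$ we have $\|(DT^0)^{-1}\|\le C_\eta$ on all of $\N_{2r}(\mathcal C)$. This set is star-shaped. Hence $h^0=d^{-1}\log\det DT^0$, with $h^0(0)=0$, is holomorphic there. By (R3) and \eqref{eq:jac},
\[
|\nabla h^0|\le C_\eta,\qquad|h^0(\rho\omega)-a(\rho)|\le C\eta.
\]

Put $\sigma=\sigma_0/4$ and $\varepsilon=\sigma r^2/10$. We claim that each $z\in\Omega_\sigma$ is within $2r$ of a point $\rho\omega\in\mathcal C$, where $\rho$ depends only on $s=z\cdot z$. If $|s|\le r^2$, take $\rho=0$. Otherwise let $\rho^2$ be the point of $[0,1]$ nearest to $s$, and let $\omega=z/\sqrt s$. Then $|\omega|\le\sqrt3$ and
\[
|\sqrt s-\rho|\le\varepsilon/|\sqrt s|\le\sigma r/10\le\sigma|\sqrt s|/10.
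\]
It follows that $|z-\rho\omega|\le r$ and $|\im\omega|<2\sigma$, which proves the claim.

\emph{Correction.} On $\Omega_\sigma$ the function $h=h^0-U\circ T^0$ therefore satisfies $|h|\le C$ and
\[
|h-\langle h\rangle|\le C\eta+C_\eta r+2\varepsilon_*.
\]
Choose $\eta$, then $r$, and $\varepsilon_*$ so that this is at most $10^{-6}\sigma^2$. All these choices depend only on $\kappa$. Apply Lemma~\ref{lem:newton} and put $T=T^0\circ\Psi$. Then $T$ is uniformly analytic on $B$, $V\circ T=\frac12z\cdot z$, and $e^{-dU\circ T}\det DT=e^{d\,h_\infty}$.

The function $\rho\mapsto h_\infty(\rho e_1)$ is even, holomorphic and bounded on $\N_c([-1,1])$. It thus equals $\psi(\rho^2)$ for a function $\psi$ that is uniformly analytic on $[0,1]$. This proves (ii).

Finally, $\Theta$ is a local diffeomorphism on $B$ that maps each centred sphere into itself. These spheres are simply connected, so $\Theta$ is a diffeomorphism of $B$. The inverse of $\Psi$ is $\Psi'$, which is uniformly analytic. Together with the bound on $(DT^0)^{-1}$, this gives (i).
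\end{proof}

\section{Error estimates}\label{sec:err}

Given a polynomial map $T_p$, a polynomial $\psi_p$ and a radius $b$, let $\nu$ be the probability measure on $bB$ with density proportional to $\exp(-\frac n2|x|^2+d\,\psi_p(|x|^2))$. We approximate $\pi_n$ by $\hat\pi_n=(T_p)_\#\nu$. Bounds on the Kullback--Leibler divergence also control the squared Hellinger distance.

\begin{theorem}[\textbf{a priori convergence}]\label{thm:conv}
Let Assumption~\ref{ass} hold. In both of the following cases $T_p$ has degree at most $p$, does not depend on $n$, and maps $bB$ diffeomorphically into $K$.
\begin{enumerate}
\item[(i)] Let $b=\frac12$, $T_p=\mathsf S_pT$ and $\psi_p=\mathsf S_p\psi$, with $p\ge C$. For $n\ge72d$,
\[
\KL(\hat\pi_n\,\|\,\pi_n)\le Cne^{-cp}+2e^{-n/72}.
\]
\item[(ii)] Let $b=b(\kappa)$ be small and $p\ge1$. Let $T_p$ and $\psi_p$ be the Taylor polynomials of $T$ and $\psi$ of degrees $p$ and $\lfloor(p-1)/2\rfloor$. For $n\ge Cd$,
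\[
\KL(\hat\pi_n\,\|\,\pi_n)\le d\,\Big(\frac{C(d+p)}n\Big)^p+2e^{-cn}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
On $bB$, the map $T_p-T$ and its derivative are $O(e^{-cp})$ in case (i). In case (ii) they are $O(b^2)$ and $O(b)$. Since $K$ is convex, $T$ is bi-Lipschitz. So $T_p$ is an embedding into $K$, and $T^{-1}\circ T_p$ moves points by less than $b/3$. By Brouwer's theorem, $T_p(bB)$ contains $T(\frac23bB)=\{V\le2b^2/9\}$.

Let $\tilde\pi$ be the normalized perturbed prior of $T_p$ on $bB$. Then
\[
\KL(\hat\pi_n\,\|\,\pi_n)=\KL(\nu\,\|\,\tilde\pi)-\log\pi_n(T_p(bB)).
\]
Lemma~\ref{lem:tail} bounds the last term by $2e^{-n/72}$ and $2e^{-cn}$, respectively. By Theorem~\ref{thm:main}, $\dd\tilde\pi/\dd\nu$ is proportional to $e^{\mathcal E}$, where
\begin{align*}
\mathcal E={}&-n(V\circ T_p-V\circ T)-d(U\circ T_p-U\circ T)\\
&+\tr\log\big((DT)^{-1}DT_p\big)+d\,(\psi-\psi_p)(z\cdot z).
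\end{align*}
In case (i), Lemma~\ref{lem:sum} and (R3) give $|\mathcal E|\le Cne^{-cp}$, and $\KL(\nu\,\|\,\tilde\pi)\le2\sup|\mathcal E|$.

In case (ii), we have $|T_p-T|\le(C|z|)^{p+1}$ and $\|DT_p-DT\|\le(C|z|)^p$ for complex $|z|\le2b$. As $\nabla V(0)=0$, this gives $|\mathcal E(z)|\le n(C|z|)^{p+2}+d(C|z|)^p$. By Cauchy's inequality, on $bB$
\[
|\nabla\mathcal E(x)|\le n(C|x|)^{p+1}+d\,C^p|x|^{p-1},\qquad\|D^2\mathcal E\|\le C(nb+d/b).
\]
For small $b$ and $n\ge Cd$, both $\nu$ and $\tilde\pi$ are therefore $\frac n2$-strongly log-concave on $bB$. The logarithmic Sobolev inequality~\cite{BGL} gives $\KL(\nu\,\|\,\tilde\pi)\le n^{-1}\int|\nabla\mathcal E|^2\dd\nu$. The density of $\nu$ is $e^{-n|x|^2/4}$ times a radially nonincreasing function, so $\int|x|^{2k}\dd\nu\le(2(d+2k)/n)^k$. Inserting these moments and using $d+p\le2^pd$ proves the bound.
\end{proof}

\begin{remark}
For $p=1$, part (ii) gives the familiar order $d^2/n$ of the Laplace approximation. For fixed $p=2L$, Pinsker's inequality gives the total variation error $O(\sqrt d\,(d/n)^L)$, compared with $O(d\,(d/n)^L)$ in~\cite{KK}, where the reference is Gaussian. Part (i) is an approximation result and does not include an algorithm for $T_p$. The next section shows that integrals can be computed without constructing $T$.
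\end{remark}

\section{Algorithm}\label{sec:alg}

Let $Q$ be a real holomorphic quantity of interest on $\N_{1/\kappa}(K)$ with $\|Q\|\le1$. Up to a constant factor this includes $Q(y)=y$ and $Q(y)=yy^T$. Fix an order $p\ge1$.

\medskip\noindent\textbf{Laplace coefficients.}
With $\xi$ standard normal in $\R^d$, compute for $k\le p$ the coefficient $m_k(Q)$ of $t^{2k}$ in the formal series
\[
\mathbb E\Big[Q(t\xi)\exp\big(\tfrac12|\xi|^2-t^{-2}V(t\xi)-dU(t\xi)\big)\Big],
\]
and likewise $m_k(1)$. Only derivatives at $0$ up to order $2p+2$ are needed. All polynomials involved have degree at most $6p$ in $\xi$, so this takes $d^{O(p)}$ arithmetic operations per component of $Q$.

\medskip\noindent\textbf{Resummation.}
Form the Borel-type transform
\[
\mathcal B_Q(s)=\sum_{k\ge0}\frac{m_k(Q)\,s^k}{d(d+2)\cdots(d+2k-2)}.
\]
Expand $d^{-1}\log\mathcal B_1$ and $\mathcal B_Q/\mathcal B_1$ up to order $p$ and apply the weights of Lemma~\ref{lem:sum}. Call the resulting polynomials $\psi_p$ and $q_p$.

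\medskip\noindent\textbf{Radial integration.}
With $w(\rho)=|\Sp|\,\rho^{d-1}\exp(-\frac n2\rho^2+d\,\psi_p(\rho^2))$, return
\[
Z_{n,p}=\int_0^1w(\rho)\,\dd\rho,\qquad Q_{n,p}=Z_{n,p}^{-1}\int_0^1q_p(\rho^2)\,w(\rho)\,\dd\rho.
\]
Only this last, one-dimensional step depends on $n$.

\begin{theorem}[\textbf{convergent Laplace expansion}]\label{thm:resum}
Under Assumption~\ref{ass}, for all $n\ge0$ and $p\ge1$,
\[
|\log Z_n-\log Z_{n,p}|+\Big\|\int Q\,\dd\pi_n-Q_{n,p}\Big\|\le C\,d\,e^{-cp}.
\]
Accuracy $\epsilon\le1$ thus requires $d^{O(\log(d/\epsilon))}$ operations and the two radial integrals.
\end{theorem}
\begin{proof}
Let $q(\rho^2)$ be the average of $Q(T(\rho\omega))$ over $\omega\in\Sp$. This average is even and uniformly analytic in $\rho\in[-1,1]$, so $q$ is uniformly analytic on $[0,1]$. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:radial}
\int_KQ\,e^{-nV-dU}\dd y=\int_Bq(|x|^2)\,e^{d\psi(|x|^2)}e^{-n|x|^2/2}\,\dd x.
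\end{equation}
Multiply by $(n/2\pi)^{d/2}$ and apply Laplace's method to both sides, with $d$ fixed. The coefficient of $n^{-k}$ on the left is $m_k(Q)$. On the right it is the $k$th Taylor coefficient of $qe^{d\psi}$ times $\mathbb E|\xi|^{2k}=d(d+2)\cdots(d+2k-2)$.

Hence $\mathcal B_Q=qe^{d\psi}$ and $\mathcal B_1=e^{d\psi}$, and the algorithm computes $\psi_p=\mathsf S_p\psi$ and $q_p=\mathsf S_pq$. Both have error at most $Ce^{-cp}$ on $[0,1]$. So the exact and the approximate radial weights differ by a factor between $\exp(\pm Cde^{-cp})$. Since $\|q\|\le1$ on $[0,1]$, the claim follows from \eqref{eq:radial}.
\end{proof}

It is classical that $\mathcal B_1$ is a normalized density of states. The algorithm converges because this function has no zeros in a neighbourhood of $[0,1]$ that is independent of $d$.

\section{Applications}\label{sec:app}

\subsection{Bayesian inversion}

Consider a posterior proportional to $e^{-nV-dU}$, normalized at a nondegenerate minimum of $V$ as in Assumption~\ref{ass}. The substitution $y\mapsto ry$ replaces $V$, $U$ and $n$ by $r^{-2}V(r\,\cdot)$, $U(r\,\cdot)$ and $r^2n$. This leads to two settings.

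\medskip\noindent\textbf{Small noise, without convexity.}
Let $V$ be the data misfit of an analytic forward model and $e^{-dU}$ the prior. Suppose both $V$ and $U$ are holomorphic on the complex unit ball and bounded there by $M\ge1$. Cauchy's inequality gives $\|D^2V(z)-I\|+|U(z)|\le C_0M|z|$ for $|z|\le\frac12$, with an absolute constant $C_0$.

With $r=c_0/M$ and a small absolute $c_0$, the rescaled pair satisfies Assumption~\ref{ass} with $\kappa=2$. Theorems~\ref{thm:main} and~\ref{thm:resum} then hold with absolute constants, and so does Theorem~\ref{thm:conv} once $n$ exceeds a fixed multiple of $M^2d$. They describe the posterior conditioned on the component of $\{V\le r^2/2\}$ that contains $0$. The mass of other modes must be controlled separately.

\medskip\noindent\textbf{Log-concave posteriors at any ratio $d/n$.}
Absorb the prior into $V$, so that $U=0$. Suppose that $D^2V\succeq\kappa^{-1}I$ on $\R^d$, and that $V$ is holomorphic with $\|D^2V\|\le\kappa$ on $\{|\im z|<1/\kappa\}$. Let $n\ge d/\Lambda$ for any fixed $\Lambda\ge1$, and put $r^2=72\Lambda$.

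The rescaled potential satisfies Assumption~\ref{ass} with $r\kappa$ in place of $\kappa$, and $r^2n\ge72d$. By Lemma~\ref{lem:tail}, the mass outside $K$ is at most $e^{-17d}$. Up to this truncation error, Theorem~\ref{thm:conv}(i) and the bound for $\log Z_n$ in Theorem~\ref{thm:resum} apply to the posterior on all of $\R^d$, with constants depending on $\kappa$ and $\Lambda$. In particular, derivatives at the mode determine the evidence at a geometric rate, even if the posterior mass lies far outside the ball on which the Taylor series of $V$ converges.

\subsection{Limits of the results}

Convexity cannot be weakened to unimodality, and the bound on $U$ cannot be dropped.

\begin{example}[\textbf{funnel density}]
Write $y=(y_1,y')$, and let $V(y)=\frac12(y_1^2+e^{-2y_1^2}\,y'\cdot y')$ and $U=0$. This function is entire, with dimension-free bounds on bounded complex sets, and $0$ is its only real critical point. The map $x\mapsto(x_1,e^{x_1^2}x')$ turns $V$ into $\frac12|x|^2$ and has Jacobian $e^{(d-1)x_1^2}$.

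By comparing the volumes of sublevel sets, any representation as in Theorem~\ref{thm:main}(ii) must have $e^{d\psi(s)}$ equal to the average of $e^{(d-1)s\omega_1^2}$ over $\Sp$. The density of $\omega_1$ is proportional to $(1-t^2)^{(d-3)/2}$, so
\[
\lim_{d\to\infty}\psi(s)=\max_{0\le m<1}\big(sm+\tfrac12\log(1-m)\big).
\]
The limit vanishes for $s\le\frac12$ and is positive for $s>\frac12$. By Montel's theorem, $\psi$ cannot be analytic uniformly in $d$. The same limit occurs for $V=\frac12|y|^2$ and $U=-y_1^2$.
\end{example}

The derivatives in Theorem~\ref{thm:resum} can be replaced by finite differences of $d^{O(p)}$ exact point values. The standard fooling argument of information-based complexity~\cite{Nov} shows that the resulting exponent has the right order.

\begin{proposition}
Fix $\Lambda\ge1$, and let $n=\Lambda d$, $\kappa=2$ and $U=0$. Let $d$ be large and $e^{-\sqrt d}\le\epsilon\le1$. A deterministic algorithm that returns $\log Z_n$ within $\epsilon$ for all admissible $V$ needs $d^{\,c\log(d/\epsilon)}$ point values of $V$ in the worst case, where $c>0$ depends only on $\Lambda$.
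\end{proposition}
\begin{proof}
Let $2\le k\le d$, and suppose that the algorithm uses at most $\frac12\binom{d+k-1}k$ points on the input $V_0$. The real homogeneous polynomials of degree $k$ that vanish at these points form a space of dimension at least $d^k/(2\,k!)$. Let $(P_j)$ be an orthonormal basis of it for the norm $\|\sum c_\alpha z^\alpha\|^2=\sum c_\alpha^2\alpha!/k!$. Then $\sum|P_j(z)|^2\le|z|^{2k}$ by Bessel's inequality, and $\mathbb EP_j(\xi)^2\ge k!$ by the Hermite expansion.

Put $W=\frac18\,9^{-k}\sum P_j^2$. Cauchy's inequality gives $\|D^2W\|\le\frac12$ for $|z|\le2$. So $V=V_0-W$ is admissible with $K\supset B$, and the algorithm cannot distinguish it from $V_0$.

The average of $\sum P_j^2$ over $\Sp$ is at least $\frac12d^k/\mathbb E|\xi|^{2k}\ge\frac123^{-k}$. The measure $\pi_n$ belonging to $V_0$ gives mass at least $\frac12$ to $\{|y|\ge\frac12e^{-\Lambda/2}\}$. By Jensen's inequality, the two values of $\log Z_n$ differ by at least $n\int W\dd\pi_n\ge d\,c_1^k$, with $c_1=c_1(\Lambda)>0$. This exceeds $2\epsilon$ when $k$ is a small multiple of $\log(d/\epsilon)$. For that $k$ and large $d$ we have $\binom{d+k-1}k\ge d^{k/3}$.
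\end{proof}

\section{Conclusion}

For strongly convex analytic potentials, one transport map with dimension-free analytic bounds gives rank one in polar coordinates at every noise level. This explains why the combination of transport and polar coordinates in~\cite{EGM} can avoid exponential cost. It also extends Laplace-type methods to dimensions proportional to $n$. Three questions remain open:
\begin{itemize}
\item whether the width of analyticity can be taken polynomial in $1/\kappa$;
\item whether the global map of Theorem~\ref{thm:conv}(i) can be computed efficiently, for instance by regression;
\item whether a similar normal form holds when analyticity is measured in other norms, as generalized linear models and ill-posed problems would require.
\end{itemize}

\end{document}
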